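# The Wasserstein Generalization Bound for Mixtures over a VC Class: Always Consistent, Exponentially Costly in the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case rate at which the whole-sample Wasserstein generalization bound can certify learning, when the metric and the algorithm are chosen optimally and the output is a mixture of hypotheses from a given countable class. First, we show that the bound certifies every binary loss class of finite VC dimension $d$. The certified excess risk on $n$ samples is at most $(2^d/n)^{1/3}+n^{-1/4}$, up to factors polynomial in $d$ and $\log n$. Second, we show that both terms are necessary. For each $d\ge2$ there is a problem of VC dimension at most $d$ for which no such algorithm certifies an excess risk below $1/4$ for all distributions unless $n>2^d/(4d)$. For bounded real-valued losses and regular convergence rates, the worst-case certified rate at $n$ samples is the uniform convergence rate at $\log n$ samples. Finally, we show that a small certificate yields a sample compression scheme, so that some learnable multiclass problem is never certified.**

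## I. Introduction

Information-theoretic generalization bounds relate overfitting to the dependence between a training set $S$ and the learned hypothesis $W$. The first bounds of this kind measured that dependence by mutual information [2], [3]. Wang, Diaz, Santos Filho, and Calmon [1] measured it geometrically. They showed that, if the empirical risk is $L$-Lipschitz, the expected generalization error is at most $L\,\mathbb E[\mathbb W(P_W,P_{W|S})]$, where $\mathbb W$ is the Wasserstein distance. They also gave an example in which the output distribution concentrates geometrically and the bound is small.

A basic test for any such bound is whether it can *certify* learning. That is, we ask for an algorithm whose empirical risk plus the bound approaches the optimal risk, uniformly over data distributions. Mutual-information and PAC-Bayes bounds are known to break down already for thresholds on the line [4], [5]. Wasserstein bounds have been developed in several directions [6]–[10], but, to our knowledge, it was not known whether the bound of [1] passes this test for general VC classes, or how many samples it needs.

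In this work, we answer both questions for algorithms that output a mixture of hypotheses from a given countable class, as in PAC-Bayesian learning. First, we show that the bound certifies every bounded loss class with uniform convergence. For binary losses, the rate is governed by the VC dimension $d$ and the *dual* VC dimension, which can be exponential in $d$. Second, as our main result, we show that this exponential cost cannot be avoided by any choice of algorithm or metric. Up to factors polynomial in $d$ and $\log(1/\varepsilon)$, the worst-case number of samples needed to certify a small excess risk $\varepsilon$ is
$$\frac{2^d}{\varepsilon^3}+\frac1{\varepsilon^4},$$
whereas $O(d/\varepsilon^2)$ samples suffice to attain it. The hard problem is to tune one scalar parameter under piecewise constant losses. The same argument gives a single real-valued problem that is learnable at rate $1/\sqrt n$ and certifiable only at rate $1/\sqrt{\log n}$. Third, we show that certification implies sample compression.

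Our upper bounds combine known devices. Averaging independent runs goes back to Breiman [11], and Moran and Yehudayoff [12] controlled such averages through the dual VC dimension. A Gibbs distribution on a data-dependent net was used in [13], [14]. Our lower bound starts from a Ramsey argument of the kind introduced by Alon *et al.* [15] and applied to PAC-Bayes bounds by Livni and Moran [5]. Those works prove impossibility for thresholds, which the Wasserstein bound does certify. We instead use the argument to reduce every algorithm to a weighted sum of order statistics, and then bound the fluctuations of that sum from below. The result contrasts with recent progress on sample compression [16] and robust learning [17], where the exponential dependence caused by the dual VC dimension has been removed. It also contrasts with pointwise replicability [18], [19], which asks for agreement at each fixed test point and has polynomial sample complexity.

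The exponential lower bound has two restrictions. It concerns the whole-sample quantity of [1], and not its individual-sample refinements [8]. It also concerns mixtures over the given class under the given loss, and not surrogate losses or predictors outside the convex hull of the class. The compression result does not have the second restriction.

## II. Problem Statement and Preliminaries

A learning problem consists of a countable instance space $\mathcal Z$, a countable class $\mathcal H$, and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. The output space $\mathcal W$ is the set of probability distributions on $\mathcal H$, with
$$\ell(w,z)\triangleq\sum_h w(h)\ell(h,z).$$
An algorithm is a conditional distribution $P_{W|S}$ on $\mathcal W$, where $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. The population and empirical risks are $L_\mu(w)\triangleq\mathbb E[\ell(w,Z)]$ and $L_S(w)\triangleq\frac1n\sum_i\ell(w,Z_i)$. We write $L_\mu^*\triangleq\inf_hL_\mu(h)$, and call $\mu$ realizable if some $h$ has $L_\mu(h)=0$.

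Consider the pseudometric
$$\rho(w,w')\triangleq\sup_z|\ell(w,z)-\ell(w',z)|,$$
and let
$$\mathsf W(S;W)\triangleq\mathbb E\big[\mathbb W_\rho(P_W,P_{W|S})\big],$$
where $\mathbb W_\rho$ is the infimum of the expected $\rho$-distance over couplings. Theorem 2 in [1] gives
$$\big|\mathbb E[L_\mu(W)-L_S(W)]\big|\le\mathsf W(S;W).\tag{1}$$
This is the strongest instance of that theorem. Indeed, if every $L_s$ is $L$-Lipschitz for a metric $\rho'$, then the datasets $s=(z,\dots,z)$ show that $\rho\le L\rho'$.

The *certified excess risk* and its minimax value are
$$\mathsf{cert}(\mu,P_{W|S})\triangleq\mathbb E[L_S(W)]+\mathsf W(S;W)-L_\mu^*,$$
$$\mathsf C_n\triangleq\inf_{P_{W|S}}\sup_\mu\mathsf{cert}(\mu,P_{W|S}).$$
By (1),
$$\mathbb E[L_\mu(W)]-L^*_\mu\le\mathsf{cert}\le\mathbb E[L_\mu(W)]-L_\mu^*+2\,\mathsf W(S;W).\tag{2}$$
For realizable $\mu$ we also have $\mathsf{cert}\ge\mathsf W(S;W)$.

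Let $w_s\triangleq\mathbb E[W|S=s]$ and $\bar w\triangleq\mathbb E[W]$. Applying Jensen's inequality to any coupling gives
$$\mathbb E[\rho(w_S,\bar w)]\le\mathsf W(S;W).\tag{3}$$
If $W$ is a function of $S$ and $W'$ is an independent copy of $W$, then
$$\mathsf W(S;W)=\mathbb E[\rho(W,W')].\tag{4}$$
Thus a small certificate asks that independent datasets produce nearly the same loss at all instances simultaneously.

With independent uniform signs $\sigma_i$, define the primal and dual Rademacher complexities
$$\mathfrak R_m\triangleq\sup_{z_1,\dots,z_m}\mathbb E\sup_h\Big|\frac1m\sum_{i=1}^m\sigma_i\ell(h,z_i)\Big|,$$
$$\mathfrak R^*_k\triangleq\sup_{h_1,\dots,h_k}\mathbb E\sup_z\Big|\frac1k\sum_{i=1}^k\sigma_i\ell(h_i,z)\Big|.$$
Uniform convergence means that $\mathfrak R_m\to0$. By symmetrization, an empirical risk minimizer on $m$ samples has expected excess risk at most $2\mathfrak R_m$.

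For a binary loss, $d$ denotes the VC dimension of $\{\ell(h,\cdot)\}_h$, and $d^*$ denotes that of $\{\ell(\cdot,z)\}_z$. We assume $d,d^*\ge1$. Throughout, $c$ and $C$ are positive universal constants. We use the following standard facts [20]–[22].

* $d^*<2^{d+1}$, $\mathfrak R_m\le C\sqrt{d/m}$, and $\mathfrak R_k^*\le C\sqrt{d^*/k}$.
* The class has at most $(m+1)^d$ loss patterns on $m$ instances.
* Fix $h_0$ and draw $T\sim\mu^{\otimes m}$. Among the $h$ with the same pattern as $h_0$ on $T$, the supremum of $\mu\{z:\ell(h,z)\ne\ell(h_0,z)\}$ has expectation at most $Cd\log(em)/m$.

## III. Bounds on the Certified Risk

In this section we first show that uniform convergence suffices for certification. We then prove matching worst-case lower bounds. We end with a necessary condition that holds for arbitrary output spaces.

### A. Upper Bounds

We start with a Rademacher analogue of Assouad's inequality $d^*<2^{d+1}$ [22].

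**Lemma 1.** *For all $k,m\ge1$,*
$$\mathfrak R_k^*\le\mathfrak R_m+\tfrac12\sqrt{2^m/k}.$$

*Proof.* See Appendix A. □

An average of independent runs concentrates in $\rho$ at the dual Rademacher rate. This leads to the following theorem.

**Theorem 1.** *Let $n\ge2$.*

*(a) For every learning problem, with $m=\lceil\frac12\log_2n\rceil$,*
$$\mathsf C_n\le6\,\mathfrak R_m+4\sqrt m\,n^{-1/4}.$$
*In particular, uniform convergence implies $\mathsf C_n\to0$.*

*(b) If the loss is binary and $d<\infty$, then*
$$\mathsf C_n\le C\left(\frac{d\,d^*\log n}{n}\right)^{1/3}+C\,\frac{\sqrt{d\log n}}{n^{1/4}}.$$

*Proof.* See Appendix B. □

### B. Lower Bounds

Let $\mathcal H=\mathbb Q$. A *threshold example* is a pair $(x,y)\in\mathbb Q\times\{0,1\}$, with
$$\ell(h,(x,0))=\mathbb I_{h<x},\qquad\ell(h,(x,1))=\mathbb I_{h\ge x}.$$
Fix a nonempty open interval $I$. For mixtures $w,w'$, let
$$\|w-w'\|_k\triangleq\sup_E|w(E)-w'(E)|,$$
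where $E$ ranges over unions of at most $k$ intervals $[a,b)$ with rational endpoints in $I$. The next lemma says that an accurate threshold learner must fluctuate in this seminorm.

**Lemma 2.** *Let $k,n\ge1$. Suppose that an algorithm satisfies*
$$\mathbb E[L_\mu(W)]\le\alpha\quad\text{and}\quad\mathbb E\|w_S-\bar w\|_k\le\gamma$$
*for every finitely supported realizable distribution $\mu$ on threshold examples with $x\in I$. Then:*

*(a) $2\gamma\ge(1-2\alpha)\min\{1,k/n\}$.*

*(b) If $n^{1/4}\le k\le n/8$ and $n$ is at least a universal constant $n_0$, then $\alpha+\gamma\ge c(k/n)^{1/3}$.*

*Proof.* See Appendix C. □

**Example 1.** Let $\mathcal Z$ consist of the threshold examples. Then $d=1$ and $d^*=2$, so Theorem 1 gives $\mathsf C_n=O(n^{-1/4}\sqrt{\log n})$. Now use the discrete metric on $\mathcal W$ in place of $\rho$. This turns $\mathsf W(S;W)$ into the T-information $\mathsf T(S;W)\triangleq\mathsf{TV}(P_{S,W},P_S\otimes P_W)$. The discrete metric dominates $\|\cdot\|_n$, so Lemma 2(a) shows that, for every $n$ and every algorithm,
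$$\sup_{\mu\text{ realizable}}\big\{\mathbb E[L_S(W)]+\mathsf T(S;W)\big\}\ge\tfrac14.$$
Hence the passage in [1] from total variation to a generic metric strictly enlarges the family of certifiable problems.

Let $\mathcal P_k$ be the problem in which $\mathcal H=\mathbb Q$, an instance is a union $E$ of at most $k$ intervals $[a,b)$ with endpoints in $\mathbb Q\cup\{\pm\infty\}$, and $\ell(h,E)=\mathbb I_{h\in E}$. Piecewise constant losses of one parameter are a standard model of data-driven parameter tuning [23]. Any $m$ instances induce at most $2km+1$ patterns. Therefore
$$2^d\le2kd+1,\tag{5}$$
so $d=O(\log(2k))$. On the other hand, $d^*=2k$.

**Theorem 2.** *For the problem $\mathcal P_k$ and all $k,n\ge1$,*
$$\mathsf C_n\ge c\,\min\Big\{1,\Big(\frac kn\Big)^{1/3}\Big\}+\frac c{n^{1/4}}.$$
*If $n\le k$, then $\mathsf C_n\ge1/4$, even when $\mu$ is restricted to realizable distributions.*

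*In particular, for every $d\ge2$ there is a problem with binary loss and VC dimension at most $d$ for which $\mathsf C_n\ge1/4$ whenever $n\le2^d/(4d)$, and, for all $n$,*
$$\mathsf C_n\ge c\,\min\Big\{1,\Big(\frac{2^d}{dn}\Big)^{1/3}\Big\}+\frac c{n^{1/4}}.$$

*Proof.* See Appendix D. □

Theorems 1 and 2 determine $\mathsf C_n$ for $\mathcal P_k$ up to logarithmic factors in $k$ and $n$. They also determine the worst case over VC dimension $d$ up to factors polynomial in $d$ and $\log n$.

The reason for the exponential cost is the following. On a suitable subset of the line, any accurate learner puts most of its mass near its own sample points. A union of $n$ intervals can cover these neighborhoods and miss those of an independent sample. Including all such unions among the instances raises the VC dimension only to $O(\log n)$.

The next theorem shows that the loss from $n$ to $\log n$ samples in Theorem 1(a) can occur for one fixed problem at every sample size.

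**Theorem 3.** *Let $r:\{1,2,\dots\}\to(0,1]$ be non-increasing, with $r(1)=1$ and $\sqrt m\,r(m)$ non-decreasing. Every problem with $\mathfrak R_m\le A\,r(m)$ for all $m$, where $A\ge1$, satisfies*
$$\mathsf C_n\le CA\,r(\lceil\log_2n\rceil)\qquad(n\ge2).$$
*Conversely, there is a problem with $\mathfrak R_m\le C\,r(m)$ for all $m$ and*
$$\mathsf C_n\ge\tfrac14\,r(\lceil\log_2n\rceil)\qquad(n\ge2).$$

*Proof.* See Appendix E. □

**Example 2.** Take $r(m)=m^{-1/2}$. In the resulting problem, empirical risk minimization has expected excess risk $O(n^{-1/2})$ under every distribution. The best uniform guarantee obtainable from (1), over all algorithms with outputs in $\mathcal W$, is $\Theta((\log n)^{-1/2})$.

### C. A Necessary Condition

In [1], the Wasserstein bound is compared informally with minimum description length. The following theorem gives a precise connection. Here $\mathcal W$ may be any measurable space with a measurable loss in $[0,1]$, and $\rho$ is defined as before.

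**Theorem 4.** *Let $U\subset\mathcal Z$ be finite and nonempty. Suppose that an algorithm satisfies $\mathbb E[L_S(W)]+\mathsf W(S;W)\le\varepsilon$ for every distribution on $U$. Then there is a dataset $s\in U^n$ such that*
$$\mathbb E[\ell(W,z)\,|\,S=s]\le2\varepsilon\quad\text{for every }z\in U.$$

*Proof.* See Appendix F. □

**Example 3.** Consider multiclass classification, and allow arbitrary randomized predictors as outputs. Suppose that an algorithm has certified risk at most $\varepsilon<1/4$ under all realizable distributions. By Theorem 4, every finite realizable sample contains a list of $n$ examples from which the most likely predicted label is correct on the entire sample. This is a compression scheme with at most $n$ examples and $O(n\log n)$ bits for their order and multiplicities.

Pabbaraju [24] constructed a multiclass class of Daniely–Shalev-Shwartz dimension one that has no compression scheme of bounded size. This class is PAC learnable [25]. Nevertheless, for every sample size and every algorithm, its worst-case certified risk is at least $1/4$.

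## IV. Conclusions

For mixtures over a given class, the whole-sample Wasserstein bound certifies every bounded-loss problem with uniform convergence, including thresholds, where total variation fails. In the worst case it needs exponentially more samples than learning does, and we determined that cost. For binary classification with predictors outside the convex hull of the class, we leave open whether polynomially many samples in $d$ suffice. By Theorem 4, a positive answer would imply sample compression of polynomial size, which was established only recently [16].

## Appendix A
## Proof of Lemma 1

Fix $h_1,\dots,h_k$ and $\eta>0$. Let $(\sigma_{ij})$ be a $k\times m$ array of independent uniform signs. For each column $j$, choose $z_j$ and $\tau_j\in\{\pm1\}$ such that
$$\frac{\tau_j}k\sum_i\sigma_{ij}\ell(h_i,z_j)\ge\sup_z\Big|\frac1k\sum_i\sigma_{ij}\ell(h_i,z)\Big|-\eta.\tag{6}$$
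For $v\in\{\pm1\}^m$, let
$$\Phi(v)\triangleq\sup_h\Big|\frac1m\sum_jv_j\tau_j\ell(h,z_j)\Big|\in[0,1].$$
For every realization of the array, the uniform average of $\Phi$ is at most $\mathfrak R_m$. Let $\hat\nu$ be the empirical distribution of the $k$ rows. The average over $j$ of the left side of (6) is at most
$$\int\Phi\,\mathrm d\hat\nu\le\mathfrak R_m+\mathsf{TV}(\hat\nu,\mathrm{Unif}).$$
Each of the $2^m$ empirical frequencies has variance at most $2^{-m}/k$. Hence $\mathbb E[\mathsf{TV}(\hat\nu,\mathrm{Unif})]\le\frac12\sqrt{2^m/k}$. Taking expectations and letting $\eta\to0$ proves the lemma.

## Appendix B
## Proof of Theorem 1

Let $V$ be the average of $k$ i.i.d. random mixtures, and let $V'$ be an independent copy. By Jensen's inequality, allowing mixtures in the definition of $\mathfrak R^*_k$ does not change its value. Symmetrization therefore gives
$$\mathbb E[\rho(V,V')]\le2\,\mathfrak R_k^*.\tag{7}$$

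*Part (a).* Take $k=\lfloor n/m\rfloor$ disjoint blocks of $m$ samples, and output the average of their empirical risk minimizers. If minimizers do not exist, use $\eta$-approximate ones and let $\eta\to0$. By (2), (4), (7), and Lemma 1,
$$\mathsf C_n\le2\mathfrak R_m+4\mathfrak R_k^*\le6\mathfrak R_m+2\sqrt{2^m/k}.$$
The claim follows from $2^m\le2\sqrt n$ and $k\ge n/(2m)$.

*Part (b).* Let $\Lambda=d\log(en)$ and $\varepsilon=(\Lambda d^*/n)^{1/3}$. A constant algorithm gives $\mathsf C_n\le1$, so we may assume $\varepsilon\le1/2$. Set
$$m=\lceil\Lambda/\varepsilon\rceil,\qquad k=\lfloor n/(2m)\rfloor,\qquad\beta=\sqrt\Lambda\,n^{1/4}.$$
Then $m\le2\Lambda/\varepsilon\le2\varepsilon^2n\le n/2$. Consequently, $k\ge n\varepsilon/(8\Lambda)$ and $\mathfrak R_k^*\le C\varepsilon$.

Split the data into blocks $T_1,\dots,T_k$ of size $m$ and a remainder $S_0$ of size at least $n/2$. By a fixed rule, let $\mathcal N_j\subset\mathcal H$ contain one representative of each loss pattern on $T_j$. Then $\log|\mathcal N_j|\le\Lambda$, and the facts in Section II give
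$$\mathbb E\Big[\min_{h\in\mathcal N_j}L_\mu(h)\Big]\le L_\mu^*+C\Lambda/m\le L_\mu^*+C\varepsilon.$$
Define two distributions on $\mathcal N_j$ by
$$u_j(h)\propto e^{-\beta L_{S_0}(h)},\qquad v_j(h)\propto e^{-\beta L_\mu(h)}.$$
The algorithm outputs $W=\frac1k\sum_ju_j$. We compare it with $V=\frac1k\sum_jv_j$, whose terms are i.i.d.

The Gibbs variational principle gives $L_\mu(v_j)\le\min_{\mathcal N_j}L_\mu+\Lambda/\beta$. With $X_h=L_\mu(h)-L_{S_0}(h)$,
$$\mathrm D_{\mathrm{KL}}(v_j\|u_j)=\log\sum_hv_j(h)e^{\beta X_h}-\beta\sum_hv_j(h)X_h.$$
Since $v_j$ is independent of $S_0$, Jensen's inequality and Hoeffding's lemma bound the expectation of this divergence by $\beta^2/(4n)$. The distance $\rho$ is at most the total variation between the mixtures. Pinsker's inequality and convexity thus give
$$\mathbb E[\rho(W,V)]\le\beta/\sqrt{8n}.$$
Together with (4) and (7), these estimates yield
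$$\mathsf W(S;W)\le C\varepsilon+\frac{2\beta}{\sqrt{8n}},\qquad\mathbb E[L_\mu(W)]-L_\mu^*\le C\varepsilon+\frac\Lambda\beta+\frac\beta{\sqrt{8n}}.$$
The result follows from (2).

## Appendix C
## Proof of Lemma 2

Both assumptions depend only on the map $s\mapsto w_s$. Averaging this map over the orderings of $s$ preserves them, by convexity. We therefore assume that $w_s$ does not depend on the ordering.

*Step 1: Ramsey reduction.* Fix an even integer $M\ge n$. Given rationals $x_0<\dots<x_n$ in $I$ and $i,j\in\{0,\dots,n\}$, form a dataset $s$ as follows. Delete $x_i$, label the $j$ smallest remaining points with $0$, and label the others with $1$. Color the set $\{x_0,\dots,x_n\}$ by the array, indexed by $(i,j)$, of the integers
$$\big\lfloor M\,w_s((-\infty,x_i))\big\rfloor.$$
There are finitely many colors. By Ramsey's theorem, there are rationals $g_0<\dots<g_{2M}$ in $I$ all of whose $(n+1)$-subsets have the same color. Denote the entries of this color, divided by $M$, by $F^M_j(i)\in[0,1]$. They are non-decreasing in $i$, as is seen by fixing the dataset on $g_1,g_3,\dots,g_{2n-1}$ and taking $x_i=g_{2i}$.

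Let $\mu_M$ be uniform on the examples $(g_{2a-1},\mathbb I_{a>M/2})$, $1\le a\le M$. It is realized by $h=g_M$. Let $U=(U_1,\dots,U_n)$ be i.i.d. uniform on $(0,1)$, and generate $S\sim\mu_M^{\otimes n}$ using the indices $a=\lceil MU_i\rceil$. Put
$$N(t)\triangleq\#\{i:U_i\le t\},\qquad J\triangleq N(1/2).$$
Whenever the indices are distinct,
$$\big|w_S((-\infty,g_{2a}))-F^M_J(N(a/M))\big|\le1/M,\qquad0\le a\le M.\tag{8}$$
Almost surely, they are distinct for all large $M$.

*Step 2: passage to the limit.* Along a subsequence, $F^M$ converges to an array $F$. Define $G(t)\triangleq F_J(N(t))$. Let $U_{(i)}$ be the order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Then
$$G(t)=a_0+\sum_{i=1}^na_i\,\mathbb I_{U_{(i)}\le t},$$
where the weights $a_0,\dots,a_{n+1}$ are non-negative, sum to one, and depend on $U$ only through $J$.

By the definition of $\mu_M$,
$$L_{\mu_M}(w_S)\ge\frac1M\sum_{a\le M/2}w_S((-\infty,g_{2a-2}))+\frac1M\sum_{a>M/2}w_S([g_{2a},\infty)).$$
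By (8), the right side converges almost surely to $\int_0^{1/2}G+\int_{1/2}^1(1-G)$. Fatou's lemma gives
$$\mathbb E\sum_{i=0}^{n+1}a_i\,\big|U_{(i)}-\tfrac12\big|\le\alpha.\tag{9}$$

For a function $D$ on $[0,1]$, define
$$[D]_k\triangleq\sup\Big|\sum_{l=1}^k\big(D(t_l)-D(s_l)\big)\Big|,$$
where $0\le s_1\le t_1\le\dots\le s_k\le t_k<1$. Let $U'$ be another uniform sample, coupled with $U$ in any way, and let $S'$ and $G'$ correspond to it. The triangle inequality gives $\mathbb E\|w_S-w_{S'}\|_k\le2\gamma$. The function $G-G'$ is a right-continuous step function, and each of its steps contains a point $a/M$ for large $M$. Hence (8) implies
$$\liminf_M\|w_S-w_{S'}\|_k\ge[G-G']_k\quad\text{almost surely}.$$
By Fatou's lemma, for every coupling,
$$\mathbb E\,[G-G']_k\le2\gamma.\tag{10}$$

*Step 3: proof of (a).* Take $U'$ independent of $U$. Among the $n$ points of $U$, choose the $\min\{k,n\}$ with the largest weights. Surround them by short disjoint intervals that contain no point of $U'$. This gives
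$$[G-G']_k\ge\min\{1,k/n\}\,(1-a_0-a_{n+1}).$$
By (9), $\mathbb E[a_0+a_{n+1}]\le2\alpha$. Now (10) proves (a).

*Step 4: locating the mass for (b).* Set
$$b=\lceil(n/k)^{2/3}\rceil,\qquad K=\lfloor kb/8\rfloor.$$
For $n^{1/4}\le k\le n/8$ and large $n$, we have $b\le2\sqrt n$ and
$$c\,n(k/n)^{1/3}\le K\le n/8,\qquad K+2b\le n/4.$$
If $\alpha>K/(8n)$, then (b) holds. Assume from now on that $\alpha\le K/(8n)$.

On the event $n/4\le J\le3n/4$, let
$$A^+=\sum_{i=1}^Ka_{J+i},\qquad A^-=\sum_{i=0}^{K-1}a_{J-i},$$
and set $A^\pm=0$ otherwise. For large $n$, Chebyshev's inequality shows that the following hold together with probability at least $3/4$: we have $n/4\le J\le3n/4$, and on each side of $1/2$ at most $K$ sample points lie within distance $K/(2n)$ of $1/2$. On this event, the sum in (9) is at least $(1-A^+-A^-)K/(2n)$. Therefore
$$\mathbb E[A^++A^-]\ge\frac34-\frac{2n\alpha}K\ge\frac12.$$
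We treat the case $\mathbb E[A^+]\ge1/4$. The other case is symmetric.

*Step 5: resampling within blocks.* Define $q_0=0$ and $q_{u+1}=q_u+\min\{2^u,b\}$. For each $u\ge0$ with $q_{u+1}\le K$, call the integer interval $[q_u,q_{u+3}]$ a *block*, and call $[q_{u+1},q_{u+2})$ its *core*. These intervals have the following properties.

* The cores cover $\{1,\dots,K\}$, and every block ends by $K+2b\le n/4$.
* There are at most $1+\log_2b+K/b$ blocks, which is at most $k$ for large $n$.
* A block has length $B\le3b$. Every index in its core is at least $B/7$ from both ends, because consecutive increments of $q_u$ have ratio in $[1,2]$.

Fix a residue class modulo $3$, and select the blocks whose index $u$ lies in it. They have disjoint interiors. If $J\notin[n/4,3n/4]$, let $U'=U$. Otherwise, write $V_0=1/2$ and $V_i=U_{(J+i)}$ for $i\ge1$. Condition on $J$ and on all the order statistics that are not interior to a selected block. The interior points of each selected block are then the order statistics of independent uniform points in $(V_{q_u},V_{q_{u+3}})$. Resample them independently, and list all $n$ points in random order. This gives a uniform sample $U'$ with the same value of $J$, and hence with the same weights.

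Consider a selected block. Let $\xi_i,\xi_i'\in[0,1]$ be the relative positions of $V_i,V_i'$ in $[V_{q_u},V_{q_{u+3}}]$. On this interval,
$$G(t)-G'(t)=\sum_{q_u<i<q_{u+3}}a_{J+i}\big(\mathbb I_{V_i\le t}-\mathbb I_{V_i'\le t}\big).$$
For each $t$, the nonzero terms have the same sign, since both sequences are increasing. Averaging over $t$ shows that some point $t_u$ of the interval satisfies
$$|G(t_u)-G'(t_u)|\ge\sum_{q_u<i<q_{u+3}}a_{J+i}\,|\xi_i-\xi_i'|.$$
Also, $G-G'$ vanishes at $V_{q_u}$. Group the pairs $(V_{q_u},t_u)$ by the sign of $G(t_u)-G'(t_u)$, and use the group with the larger total. This gives
$$[G-G']_k\ge\frac12\sum_{u\text{ selected}}\ \sum_{q_u<i<q_{u+3}}a_{J+i}\,|\xi_i-\xi_i'|.\tag{11}$$

Let $i$ be in the core of a selected block of length $B$, and put $p=i-q_u$. Given $J$, the variables $\xi_i$ and $\xi_i'$ are independent, with density
$$(B-1)\binom{B-2}{p-1}t^{p-1}(1-t)^{B-p-1}.$$
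Since $p$ and $B-p$ are at least $B/7$, Stirling's formula bounds this density by $C\sqrt B$. Hence $\mathbb E[\,|\xi_i-\xi_i'|\mid J]\ge c/\sqrt b$.

Take expectations in (11), recalling that the weights depend only on $J$. Apply (10) and sum over the three residue classes. Since the cores cover $\{1,\dots,K\}$,
$$6\gamma\ge\frac c{\sqrt b}\,\mathbb E[A^+]\ge\frac c{4\sqrt b}.$$
As $b\le2(n/k)^{2/3}$, this proves (b).

## Appendix D
## Proof of Theorem 2

Fix an algorithm, and let $\varepsilon$ be its worst-case certified excess risk. The problem $\mathcal P_k$ contains the losses of all threshold examples. Moreover, $\rho(w,w')\ge\|w-w'\|_k$ for $I=(0,1)$. By (2) and (3), Lemma 2 applies with $\alpha=\gamma=\varepsilon$.

If $\varepsilon<1/4$, then $1-2\varepsilon>1/2$. Lemma 2(a) therefore gives, in all cases,
$$\varepsilon\ge\tfrac14\min\{1,k/n\}.\tag{12}$$
This uses only realizable distributions, and it proves the assertion for $n\le k$. It also proves the first bound when $k>n/8$, or when $n$ is below a universal constant. For large $n$ and $n^{1/4}\le k\le n/8$, Lemma 2(b) gives $\varepsilon\ge c(k/n)^{1/3}$. For $k<n^{1/4}$, we have $(k/n)^{1/3}<n^{-1/4}$. It remains to show that $\varepsilon\ge c\,n^{-1/4}$ for $n\ge64$.

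We may assume $0<\varepsilon\le1/8$. For $|\theta|\le1/2$, let $\mu_\theta$ give probability $(1+\theta)/2$ to the threshold example $(0,1)$, and the remaining probability to $(0,0)$. Put $p(s)=w_s((-\infty,0))$ and $\bar p(\theta)=\mathbb E_\theta[p(S)]$. The expected excess risk is $\theta(1-\bar p(\theta))$ for $\theta>0$, and $|\theta|\,\bar p(\theta)$ for $\theta<0$. By (2),
$$\bar p(4\varepsilon)-\bar p(-4\varepsilon)\ge\tfrac12.\tag{13}$$

Every mixture has empirical risk at least the smaller of the two empirical label frequencies. Hence $\mathbb E[L_S(W)]\ge L^*_{\mu_\theta}-1/(2\sqrt n)$. By (3),
$$\mathbb E_\theta|p(S)-\bar p(\theta)|\le\mathsf W(S;W)\le\varepsilon+\frac1{2\sqrt n}.$$
Suppose that $|\theta-\theta'|\le1/(2\sqrt n)$. Since $\mathrm D_{\mathrm{KL}}(\mu_\theta\|\mu_{\theta'})\le\frac43(\theta-\theta')^2$, Pinsker's inequality shows that the measure $\min\{\mu_\theta^{\otimes n},\mu_{\theta'}^{\otimes n}\}$ has mass at least $1/2$. Integrate
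$$|\bar p(\theta)-\bar p(\theta')|\le|p(s)-\bar p(\theta)|+|p(s)-\bar p(\theta')|$$
against this measure to obtain
$$|\bar p(\theta)-\bar p(\theta')|\le4\Big(\varepsilon+\frac1{2\sqrt n}\Big).$$
At most $16\varepsilon\sqrt n+1$ such steps lead from $-4\varepsilon$ to $4\varepsilon$. Thus (13) gives
$$\frac12\le64\varepsilon^2\sqrt n+36\varepsilon+\frac2{\sqrt n}.$$
For $n\ge64$, this implies $\varepsilon\ge c\,n^{-1/4}$.

Finally, given $d\ge2$, take $k=\lfloor(2^d-1)/(d+1)\rfloor\ge2^d/(4d)$. Any $d+1$ instances induce at most $2k(d+1)+1<2^{d+1}$ patterns. Hence $\mathcal P_k$ has VC dimension at most $d$, which proves the last assertion.

## Appendix E
## Proof of Theorem 3

Let $j=\lceil\log_2n\rceil$ and $m=\lceil\frac12\log_2n\rceil$, so that $j/2\le m\le j$. The assumptions on $r$ give $r(m)\le\sqrt2\,r(j)$ and
$$\sqrt m\,n^{-1/4}\le C/\sqrt j\le C\,r(j).$$
The upper bound now follows from Theorem 1(a).

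For the converse, let $\mathcal H=\mathbb Q$. The instances are the threshold examples and the pairs $(j,E)$, where $j\ge1$ is an integer and $E\subset[j,j+1)$ is a union of at most $2^j$ intervals $[a,b)$ with rational endpoints. Define
$$\ell(h,(j,E))\triangleq r(j)\,\mathbb I_{h\in E}.$$

We first bound $\mathfrak R_m$ for an arbitrary $m$. Fix $m$ instances, of which $m_j$ have the form $(j,E)$. Let $X_j$ be the supremum over $h$ of the absolute signed sum of the losses of those $m_j$ instances. By (5), the corresponding binary class has VC dimension at most $Cj$. The Rademacher bound for VC classes and the Efron–Stein inequality [21] give
$$\mathbb E[X_j^2]\le C\,r(j)^2\,j\,m_j.$$
For $j\le m$, this is at most $C\,r(m)^2\,m\,m_j$. For $j>m$, the same upper bound follows from $X_j\le r(j)m_j\le r(m)m_j$.

Each hypothesis has nonzero loss on pairs $(j,E)$ for at most one value of $j$. The threshold examples contribute at most $C\sqrt m$. Hence the expected supremum of the entire absolute signed sum is at most
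$$C\sqrt m+\mathbb E\Big[\max_jX_j\Big]\le C\sqrt m+\Big(\sum_j\mathbb E[X_j^2]\Big)^{1/2}\le C\,m\,r(m).$$
Thus $\mathfrak R_m\le C\,r(m)$.

Now let $j=\lceil\log_2n\rceil$ and $I=(j,j+1)$. Then $\rho(w,w')\ge r(j)\|w-w'\|_n$. An algorithm with worst-case certified excess risk $\varepsilon$ satisfies the assumptions of Lemma 2 with $k=n$, $\alpha=\varepsilon$, and $\gamma=\varepsilon/r(j)$. Part (a) gives $2\varepsilon/r(j)\ge1-2\varepsilon$, and so $\varepsilon\ge r(j)/4$.

## Appendix F
## Proof of Theorem 4

Define $f_s(z)\triangleq\mathbb E[\ell(W,z)|S=s]$ and $f_\mu(z)\triangleq\mathbb E_{S\sim\mu^{\otimes n}}[f_S(z)]$. For distributions $\mu$ on $U$, the value $f_\mu(z)$ is a polynomial in $\mu$.

Map $\mu$ to the set of distributions supported on $\operatorname{argmax}_{z\in U}f_\mu(z)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\mu$, for which
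$$\max_{z\in U}f_\mu(z)=\mathbb E[L_\mu(W)]\le\varepsilon,$$
where the inequality follows from (1).

Each function $\ell(\cdot,z)$ is $1$-Lipschitz for $\rho$. Therefore
$$\mathbb E\Big[\max_{z\in U}|f_S(z)-f_\mu(z)|\Big]\le\mathsf W(S;W)\le\varepsilon.$$
Hence some $s\in U^n$ satisfies $\max_{z\in U}|f_s(z)-f_\mu(z)|\le\varepsilon$. For this dataset, $f_s(z)\le2\varepsilon$ for every $z\in U$.
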